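# The Yang–Yuan Criterion for Global Unique Solvability Characterizes the Second-Order Cone in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Yuan characterized the globally uniquely solvable (GUS) property of a matrix $M$ over the second-order cone. With strict inequalities, their criterion says that $\det M>0$ and that the quadratic forms of $M$ and $M^{-1}$ are positive on the boundaries of the cone and its dual. We prove that, among proper cones of dimension $n\ge4$, this criterion is valid only on linear images of the second-order cone. No other conditions imposed separately on the two forms can repair it. On every other such cone we construct an open set of problems with at least three solutions, although each of the two forms is shared with a GUS matrix. No smoothness of the cone is assumed. We also determine the interior of the GUS class for a Baire-generic proper cone of dimension $n\ge4$, where a union of two criteria of this type suffices.

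**Key words.** Second-order cone; Ellipsoidal cone; Linear complementarity problem; Globally uniquely solvable property; Copositive matrix

**AMS subject classifications.** 90C33, 52A20, 15B48

## 1 Introduction

Let $K\subset\mathbb R^n$ be a proper cone with dual cone $K^*$. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem over $K$ asks for a vector $x$ with

$$LCP(M,K,q):\quad x\in K,\quad Mx+q\in K^*,\quad x^T(Mx+q)=0.\tag{1.1}$$

The matrix $M$ has the globally uniquely solvable (GUS) property on $K$ if (1.1) has exactly one solution for every $q$. On $\mathbb R^n_+$ this means that all principal minors of $M$ are positive [3]. Robinson [12] gave a determinantal criterion for all polyhedral cones. For symmetric cones, Gowda, Sznajder and Tao [4] showed that the GUS property amounts to the P-property together with cross commutativity.

Yang and Yuan [16] found a much simpler answer for the second-order cone
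$$\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}.$$
It led to efficient algorithms [17], and matrix criteria for the P-property on $\mathcal K^n$ followed [10]. Their theorem consists of two quadratic inequalities and two eigenvalue conditions. Once the inequalities are strict, the eigenvalue conditions reduce to $\det M>0$ (Lemma 4.1). For $K=\mathcal K^n$, the interior of the set of GUS matrices is therefore described by

$$\det M>0,\qquad x^TMx>0\ \ \forall\,0\ne x\in bd(K),\qquad y^TM^{-1}y>0\ \ \forall\,0\ne y\in bd(K^*).\tag{1.2}$$

These conditions make sense on every proper cone, and there is some reason to expect them to work more widely. By a theorem of Han and Mangasarian [5], a *symmetric* matrix that is strictly copositive on $K$, with inverse strictly copositive on $K^*$, is positive definite. Such a matrix has the GUS property whatever $K$ is. One might hope that (1.2) handles nonsymmetric matrices at least on smooth cones close to $\mathcal K^n$.

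In this paper, we show that for $n\ge4$ there is no such extension. If (1.2) implies the GUS property on $K$, then $K$ is a linear image of $\mathcal K^n$. The obstruction does not depend on the particular inequalities. Write $\operatorname{Sym}M=(M+M^T)/2$, and call

$$\mathcal R(\mathcal A,\mathcal B)=\{M:\ \det M>0,\ \operatorname{Sym}M\in\mathcal A,\ \operatorname{Sym}(M^{-1})\in\mathcal B\}\tag{1.3}$$

a *separated criterion*, where $\mathcal A$ and $\mathcal B$ are arbitrary sets of symmetric matrices. We prove that on any other proper cone of dimension $n\ge4$, no separated criterion lies between the interior and the closure of the set of GUS matrices. The result is sharp in two respects. It fails for $n=3$, and for most cones of dimension $n\ge4$, in the sense of Baire category, the interior is a union of two separated criteria.

For orthants, the failure of (1.2) can be read off from principal minors. The difficulty is to treat every cone, including smooth cones arbitrarily close to $\mathcal K^n$ and cones with no point of positive curvature. We show that either an explicit counterexample exists, or the boundary has a point of positive curvature. Magnifying the cone at that point makes it converge to a second-order cone, while any anisotropy of the curvature elsewhere survives. A plane rotation then detects this anisotropy.

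The magnification is an idea of Benzécri [1]. The first dichotomy was suggested by Kovalev's work on monotone maps [9], and the category argument follows a tradition begun by Klee [8]. Purely geometric characterizations of ellipsoidal cones can be found in [7].

Section 2 collects preliminary results and shows how to turn one degenerate matrix into an open set of problems with three solutions. Section 3 constructs the counterexamples. Section 4 contains the characterization of the second-order cone and the results on sharpness. Section 5 concludes.

## 2 Notations and Preliminaries

A cone is *proper* if it is closed, convex, pointed and has nonempty interior. It is *ellipsoidal* if it equals $T\mathcal K^n$ for a nonsingular $T$. Throughout, $K$ is a proper cone in $\mathbb R^n$ with $n\ge3$.

For $X\subset\mathbb R^n$ we write $\pm X=X\cup(-X)$. We say that $M$ is *positive on* $X$ if $x^TMx>0$ for all nonzero $x\in X$. Positive definite matrices need not be symmetric. The set of GUS matrices on $K$ is $\mathcal G(K)$, and its interior is $\mathcal G^\circ(K)$. Define

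$$\begin{aligned}
C(K)&=\{(x,y)\in K\times K^*:x^Ty=0\},\\
D(K)&=\overline{C(K)-C(K)},\\
Z(K)&=\{(a,b):a^Tb=0,\ a\notin\pm K,\ b\notin\pm K^*\}.
\end{aligned}$$

The first lemma is standard; see [11] for the change of cone in (1).

**Lemma 2.1.** *The following statements hold:*

(1) *Let $T$ be nonsingular. Then $(TK)^*=T^{-T}K^*$, and $(x,y)\mapsto(Tx,T^{-T}y)$ carries the sets $C,D,Z$ of $K$ onto those of $TK$. The map $M\mapsto T^{-T}MT^{-1}$ carries $\mathcal G(K)$ onto $\mathcal G(TK)$.*

(2) *The map $(x,y)\mapsto(y,x)$ carries the sets $C,D,Z$ of $K$ onto those of $K^*$. Every GUS matrix is nonsingular, and inversion carries $\mathcal G(K)$ onto $\mathcal G(K^*)$.*

**Proof.** If $Mz=0$ and $x\in int(K)$, then $x+tz$ solves $LCP(M,K,-Mx)$ for all small $t$. Hence GUS matrices are nonsingular. For nonsingular $M$, the vector $x$ solves $LCP(M,K,q)$ if and only if $Mx+q$ solves $LCP(M^{-1},K^*,-M^{-1}q)$. The other assertions follow by substitution. □

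**Lemma 2.2.** *Let $(a,b)\in D(K)$. Then $a^Tb\le0$, and $(\alpha a,\beta b)\in D(K)$ for all $\alpha,\beta>0$. If $b\in\pm int(K^*)$, then $a\in\pm K$.*

**Proof.** For $(x,y),(x',y')\in C(K)$ we have $(x-x')^T(y-y')=-x^Ty'-x'^Ty\le0$. The set $C(K)$ is invariant under positive scaling of either component. If $y-y'\in int(K^*)$, then $y\in int(K^*)$, so $x=0$ and $x-x'\in-K$. The opposite sign is symmetric. All three assertions pass to limits. □

We call $M$ *critical* for $K$ if $(a,Ma)\in D(K)$ for some $a\ne0$.

**Lemma 2.3.** *The following statements hold:*

(1) *The critical matrices form a closed set disjoint from $\mathcal G^\circ(K)$.*

(2) *If $M$ is positive on $K$ and not critical, then $M\in\mathcal G^\circ(K)$.*

(3) *If $M\in\mathcal G(K)$, the solution of (1.1) is a continuous, positively homogeneous function of $q$.*

**Proof.** (1). Closedness follows by normalizing $\|a\|=1$. Suppose that $(a,Ma)$, with $a\neq0$, is the limit of differences $(a_k,b_k)=(x_k,y_k)-(x_k',y_k')$ of elements of $C(K)$. The matrices
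$$M_k=M+(b_k-Ma_k)a_k^T/\|a_k\|^2$$
converge to $M$ and satisfy $M_ka_k=b_k$. Both $x_k$ and $x_k'$ solve $LCP(M_k,K,y_k-M_kx_k)$, so $M\notin\mathcal G^\circ(K)$.

(2). Both hypotheses are open, so it suffices to prove $M\in\mathcal G(K)$. Two distinct solutions would make $M$ critical. For existence, choose $\gamma>0$ with $x^TMx\ge\gamma\|x\|^2$ on $K$, and let $R>\|q\|/\gamma$. By Brouwer's theorem, the variational inequality for $x\mapsto Mx+q$ on $\{x\in K:\|x\|\le R\}$ has a solution $x$. Testing it against $0$ gives $x^T(Mx+q)\le0$. Thus $\|x\|<R$, and $x$ solves (1.1).

(3). Homogeneity is clear, and the solution map has a closed graph. It is also locally bounded, since an unbounded sequence of solutions with bounded $q$ would yield, after normalization, a nonzero solution for $q=0$. □

The next class of GUS matrices is available on every cone. Let

$$\mathcal T(K)=\{M\text{ nonsingular}:\ M\text{ is positive on }K,\ \ M^{-1}\text{ is positive on }\mathbb R^n\setminus\pm int(K^*)\}.\tag{2.1}$$

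It contains all positive definite matrices.

**Lemma 2.4.** *If $M\in\mathcal T(K)$, then $M\in\mathcal G^\circ(K)$ and $\det M>0$.*

**Proof.** Since $a^TMa=(Ma)^TM^{-1}(Ma)$, we have
$$a\ne0,\ \ a^TMa\le0\quad\Longrightarrow\quad a\notin\pm K,\ \ Ma\in\pm int(K^*).\tag{2.2}$$
By Lemma 2.2, $M$ is not critical, so Lemma 2.3 (2) applies.

Take $e\in int(K)$ and $B=ee^T+\epsilon I$, with $\epsilon>0$ so small that $BK^*\subset K$. Suppose $BMa=-\lambda a$ with $\lambda>0$ and $a\neq0$. Then $a^TMa=-\lambda a^TB^{-1}a<0$, so $Ma\in\pm K^*$ by (2.2). This gives $a\in\pm K$, contrary to (2.2). Thus $BM$ has no negative eigenvalue, and $\det M>0$. □

We shall use the Poincaré–Miranda theorem: a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces where the $i$th coordinate is extreme.

**Lemma 2.5.** *Let $\mathcal O$ be a connected open set of matrices positive on $K$. Suppose that $\mathcal O$ contains $I$ and a critical matrix. Then $LCP(M,K,q)$ has at least three solutions for all $(M,q)$ in a nonempty open subset of $\mathcal O\times\mathbb R^n$.*

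**Proof.** The critical matrices form a nonempty, relatively closed, proper subset of $\mathcal O$. Hence some critical $\bar M\in\mathcal O$ is a limit of noncritical matrices. Let $(\bar a,\bar M\bar a)\in D(K)$ with $\bar a\ne0$. Choose a noncritical $M_0$ near $\bar M$, and a difference $(a,b)=(x,y)-(x',y')$ of elements of $C(K)$ near $(\bar a,\bar M\bar a)$. Put
$$w=b-M_0a,\qquad c=a/\|a\|^2,\qquad N_\tau=M_0+\tau wc^T.$$
Then $w\ne0$. If the approximations are close enough, then $N_\tau\in\mathcal O$ for $0\le\tau\le2$.

By Lemma 2.3, $LCP(M_0,K,p)$ has a unique solution $s(p)$, which is continuous and positively homogeneous in $p$. For any $M$ and $q$, the map $p\mapsto s(p)$ is a bijection from the roots of
$$\Phi_M(p):=p-(M-M_0)s(p)=q\tag{2.3}$$
onto the solutions of $LCP(M,K,q)$. Its inverse is $z\mapsto q+(M-M_0)z$.

Let $p'=y'-M_0x'$. Then $s(p')=x'$ and $s(p'+w)=x$. We have
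$$\Phi_{N_2}(p'+tw)=p'+f(t)w,\qquad f(t)=t-2c^Ts(p'+tw),$$
and $f(1)-f(0)=-1$.

For $\sigma=\pm1$, the quotient $f(t)/t$ tends to $1-2\sigma c^Ts(\sigma w)$ as $t\to\sigma\infty$. This limit is positive. Otherwise $\tau c^Ts(\sigma w)=\sigma$ for some $\tau\in(0,2]$, so that $\Phi_{N_\tau}(\sigma w)=0$. Then $s(\sigma w)$ would be a nonzero solution of $LCP(N_\tau,K,0)$, although $N_\tau$ is positive on $K$.

We can therefore choose $\gamma\in(f(1),f(0))$ and $t_0<t_1=0<t_2=1<t_3$ such that the numbers $f(t_j)-\gamma$ have signs $-,+,-,+$. Let $\bar q=p'+\gamma w$. Complete $w$ to a basis $w,w_2,\dots,w_n$, and write $p=p'+tw+\sum_{i\ge2}h_iw_i$. In this basis, $\Phi_{N_2}(p)-\bar q$ has coordinates
$$(t-2c^Ts(p)-\gamma,\ h_2,\dots,h_n).$$
For small $\delta>0$, the Poincaré–Miranda sign conditions hold strictly on each of the three boxes $[t_{j-1},t_j]\times[-\delta,\delta]^{n-1}$. They persist for $\Phi_M-q$ when $(M,q)$ is near $(N_2,\bar q)$. Each box then contains a root of (2.3), and no root lies on a face $t=t_j$. □

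## 3 Necessary Conditions

In this section, we show that a cone of dimension $n\ge4$ must be ellipsoidal if a separated criterion is to be valid on it.

Let $\mathcal W(K)$ be the set of nonsingular matrices $M$ such that $M$ is positive on $K$, $M^{-1}$ is positive on $K^*$, and
$$\operatorname{Sym}M\in\operatorname{Sym}\mathcal G^\circ(K),\qquad\operatorname{Sym}(M^{-1})\in\operatorname{Sym}\mathcal G^\circ(K^*).\tag{3.1}$$
This set is open, because $\operatorname{Sym}$ is an open map onto the symmetric matrices. It contains the convex set of positive definite matrices. Let $\mathcal O(K)$ be the connected component containing them.

The set $\mathcal O(K)$ is open, and the determinant is positive on it. By Lemma 2.1, the congruence $M\mapsto T^{-T}MT^{-1}$ carries $\mathcal O(K)$ onto $\mathcal O(TK)$ and preserves criticality. In view of Lemma 2.5, our task is to find one critical matrix in $\mathcal O(K)$.

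**Lemma 3.1.** *If $D(K)\cap Z(K)\ne\emptyset$, then $\mathcal O(K)$ contains a critical matrix.*

**Proof.** For orthonormal vectors $a,b$, put
$$F(a,b)=I-aa^T+ba^T-ab^T.$$
Direct calculation gives $F(a,b)a=b$, $F(a,b)^{-1}=F(b,a)$ and $\operatorname{Sym}F(a,b)=I-aa^T$.

Take $(a,b)\in D(K)\cap Z(K)$, scaled so that $\|a\|=\|b\|=1$, and let $M=F(a,b)$. Then $M$ is critical, $M$ is positive on $K$, and $M^{-1}$ is positive on $K^*$.

Since $a\notin\pm K$, the functional $y\mapsto a^Ty$ takes both signs on $int(K^*)$. Hence there is a unit vector $d\in int(K^*)$ orthogonal to $a$. Likewise, there is a unit vector $e\in int(K)$ orthogonal to $b$. Now $F(a,d)\in\mathcal T(K)$ and $F(b,e)\in\mathcal T(K^*)$, so Lemma 2.4 gives (3.1). Thus $M\in\mathcal W(K)$. As $M$ is the limit of the positive definite matrices $M+\epsilon I$, it lies in $\mathcal O(K)$. □

For the remaining case we parametrize the boundary. Let $n\ge4$ and $m=n-2$, and write vectors as $(t,z,r)\in\mathbb R\times\mathbb R^m\times\mathbb R$. We say that $K$ is in *standard position* if $(0,0,1)\in K$ and $(1,0,0)\in K^*$. Any pair of nonzero vectors in $C(K)$ can be moved to this position by Lemma 2.1 (1).

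Let $K$ be in standard position. The slice $\{(z,r):(1,z,r)\in K\}$ is closed and convex, has nonempty interior, contains no line, and recedes in the direction $(0,1)$. It is therefore the epigraph of a closed convex function $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$, and it determines $K$. For $p\in\mathbb R^m$, let
$$\xi(p)=\operatorname*{argmin}_z\{g(z)+\tfrac12\|z-p\|^2\},\qquad\eta(p)=p-\xi(p).$$

We use the following standard facts [13, Sec. 31]. The map $\xi$ is nonexpansive. The pairs $(\xi(p),\eta(p))$ run over the whole graph of $\partial g$. Both $\xi$ and $\eta$ are gradients of convex functions, and $\eta$ is the gradient of $g(\xi(p))+\frac12\|\eta(p)\|^2$.

Call $p$ *regular* if $\xi$ is differentiable at $p$. By Rademacher's theorem, almost every $p$ is regular. At a regular point, $Q(p):=\xi'(p)$ is symmetric with eigenvalues in $[0,1]$. By the subgradient inequality, the vectors
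$$u(p)=\big(1,\ \xi(p),\ g(\xi(p))\big),\qquad v(p)=\big(\xi(p)^T\eta(p)-g(\xi(p)),\ -\eta(p),\ 1\big)$$
form a pair in $C(K)$. When $p$ is fixed, we drop it from the notation and put
$$U(h)=(0,\ h,\ \eta^Th),\qquad V(h)=(\xi^Th,\ -h,\ 0).$$

**Lemma 3.2.** *Let $p$ be regular. Write $\Delta\xi=\xi(p+k)-\xi(p)$, and define $\Delta\eta$ similarly. As $k\to0$,*
$$\rho(k):=g(\xi+\Delta\xi)-g(\xi)-\eta^T\Delta\xi=\tfrac12k^TQ(I-Q)k+o(\|k\|^2).\tag{3.2}$$
*Moreover, for all $h\in\mathbb R^m$, $\sigma,\sigma'>0$ and $\alpha,\beta\in\mathbb R$,*
$$\big(U(\sigma Qh)+\alpha u,\ \ V(\sigma'(I-Q)h)+\beta v\big)\in D(K).\tag{3.3}$$

**Proof.** The function $g(\xi(\cdot))+\frac12\|\eta(\cdot)\|^2$ has gradient $\eta(\cdot)$. Its increment from $p$ to $p+k$ is therefore
$$\eta^Tk+\tfrac12k^T(I-Q)k+o(\|k\|^2).$$
Subtract the increment $\eta^T\Delta\eta+\frac12\|\Delta\eta\|^2$ of its second term. Since $k=\Delta\xi+\Delta\eta$ and $\Delta\eta=(I-Q)k+o(\|k\|)$, we obtain (3.2).

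It follows that $u$ and $v$ are differentiable at $p$, with $u'(p)h=U(Qh)$ and $v'(p)h=V((I-Q)h)$. For small $\epsilon$, the pair
$$\big((\sigma+\epsilon\alpha)\,u(p+\epsilon h),\ \ (\sigma'+\epsilon\beta)\,v(p+\epsilon h)\big)$$
lies in $C(K)$. Its derivative at $\epsilon=0$ lies in the closed cone $D(K)$, which is (3.3). □

The next lemma is where the assumption $n\ge4$ is needed.

**Lemma 3.3.** *If $Q(p)$ is a scalar matrix at every regular point, then $K$ is ellipsoidal.*

**Proof.** Any mollification of the Lipschitz map $\xi$ is a smooth map with scalar Jacobian. Its $i$th component depends only on $p_i$. The common diagonal entry of the Jacobian thus depends only on $p_1$, and also only on $p_2$, since $m\ge2$. So it is constant. Passing to the limit gives $\xi(p)=\lambda p+c$ with $0\le\lambda\le1$.

If $\lambda=0$, the domain of $\partial g$ is a single point, which is impossible because the domain of $g$ has interior points. If $\lambda=1$, then $g$ is affine on $\mathbb R^m$, which is impossible because its epigraph contains no line. Hence $g(z)$ equals $\frac{1-\lambda}{2\lambda}\|z\|^2$ plus an affine function. Therefore $K$ is a linear image of
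$$\{(t,z,r):t,r\ge0,\ \|z\|^2\le2tr\},$$
which is a rotated second-order cone. □

**Lemma 3.4.** *Assume that $D(K)\cap Z(K)=\emptyset$. If $p$ is regular and $Q$ is not scalar, then all eigenvalues of $Q$ lie in $(0,1)$.*

**Proof.** Let $\lambda_1>\lambda_2$ be the largest and smallest eigenvalues, with orthonormal eigenvectors $h_1,h_2$. Suppose that $\lambda_1=1$ or $\lambda_2=0$. In (3.3), choose
$$\begin{aligned}
&h=h_1+\epsilon h_2,&&\sigma=1,&&\sigma'=1/(\epsilon(1-\lambda_2))&&\text{if }\lambda_1=1,\\
&h=\epsilon h_1+h_2,&&\sigma=1/(\epsilon\lambda_1),&&\sigma'=1&&\text{if }\lambda_2=0.
\end{aligned}$$
In either case, letting $\epsilon\downarrow0$ gives
$$(a,b):=\big(U(h_1)+\alpha u,\ V(h_2)+\beta v\big)\in D(K)\qquad\forall\alpha,\beta\in\mathbb R.$$
We have $u^Tv=U(h_1)^Tv=u^TV(h_2)=0$ and $U(h_1)^TV(h_2)=-h_1^Th_2=0$. Thus $a^Tb=0$. Neither $a$ nor $b$ vanishes, since $U(h_1),u$ are linearly independent and so are $V(h_2),v$.

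Fix $d\in int(K^*)$ and $e\in int(K)$. Since $d^Tu>0$ and $e^Tv>0$, we can choose $\alpha,\beta$ with $d^Ta=e^Tb=0$. Then $a\notin\pm K$ and $b\notin\pm K^*$. Hence $(a,b)\in Z(K)$, a contradiction. □

We now magnify the cone at a point supplied by Lemma 3.4.

**Lemma 3.5.** *Let $n\ge4$. Assume that $K$ is not ellipsoidal and that $D(K)\cap Z(K)=\emptyset$. Then there are a nonsingular linear image $K'$ of $K$, unit vectors $a,b$ with $(a,b)\in D(K')$ forming an angle $\theta\in(0,\pi)$, and a number $\kappa$ such that*
$$\kappa<1,\qquad\kappa(1-\cos\theta)<1,\qquad\|Px\|^2\le\kappa\|x\|^2\quad\forall x\in K'\cup(K')^*.\tag{3.4}$$
*Here $P$ is the orthogonal projector onto $\operatorname{span}\{a,b\}$.*

**Proof.** Put $K$ in standard position. By Lemmas 3.3 and 3.4, there is a regular $p$ at which all eigenvalues of $Q$ lie in $(0,1)$. Let $H=Q^{-1}(I-Q)$ and $W=(Q(I-Q))^{1/2}$, so that $H^{1/2}Q=H^{-1/2}(I-Q)=W$. Define a nonsingular linear map by
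$$Tx=\big(v^Tx,\ H^{1/2}(z-t\xi),\ t\big)\qquad\text{for }x=(t,z,r).$$
Substitution gives
$$Tu(p+k)=\big(\rho(k),\ H^{1/2}\Delta\xi,\ 1\big),\qquad T^{-T}v(p+k)=\big(1,\ -H^{-1/2}\Delta\eta,\ \Delta\xi^T\Delta\eta-\rho(k)\big).\tag{3.5}$$
Taking $k=0$ shows that $TK$ is again in standard position. For $\epsilon>0$, let
$$\Lambda_\epsilon=\operatorname{diag}(\epsilon^{-1},I_m,\epsilon),\qquad K_\epsilon=\Lambda_\epsilon TK.$$

First, we bound $K_\epsilon$ and its dual. Fix $w\in\mathbb R^m$ and take $k=\epsilon W^{-1}w$. By (3.2) and (3.5), as $\epsilon\downarrow0$,
$$\begin{aligned}
K_\epsilon&\ni\epsilon^{-1}\Lambda_\epsilon Tu(p+k)\ \longrightarrow\ (\tfrac12\|w\|^2,\ w,\ 1),\\
K_\epsilon^*&\ni\epsilon^{-1}\Lambda_\epsilon^{-1}T^{-T}v(p+k)\ \longrightarrow\ (1,\ -w,\ \tfrac12\|w\|^2).
\end{aligned}$$
Let $(t,z,r)$ be a cluster point, as $\epsilon\downarrow0$, of unit vectors in $K_\epsilon$. Pairing with the second family gives $t-w^Tz+\frac12\|w\|^2r\ge0$ for all $w$. For a cluster point of unit vectors in $K^*_\epsilon$, the first family gives $\frac12\|w\|^2t+w^Tz+r\ge0$ for all $w$. Either condition implies $\|z\|^2\le2tr\le t^2+r^2$. Hence
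$$\limsup_{\epsilon\downarrow0}\ \max\{\|z\|^2:(t,z,r)\in K_\epsilon\cup K_\epsilon^*,\ \|(t,z,r)\|=1\}\le\tfrac12.\tag{3.6}$$

Second, we construct $a$ and $b$. Apply the boundary parametrization to the cone $TK$, marking its data with tildes. This cone is not ellipsoidal, so Lemma 3.3 supplies a regular point at which $\tilde Q$ is not scalar. Choose $h\ne0$ that is not an eigenvector of $\tilde Q$. Then $w_1=\tilde Qh$ and $w_2=(I-\tilde Q)h$ are linearly independent. By (3.3) and Lemma 2.1 (1), the vectors
$$a_\epsilon=\Lambda_\epsilon\tilde U(w_1)=(0,\ w_1,\ \epsilon\tilde\eta^Tw_1),\qquad b_\epsilon=\Lambda_\epsilon^{-1}\tilde V(w_2)=(\epsilon\tilde\xi^Tw_2,\ -w_2,\ 0)$$
form a pair in $D(K_\epsilon)$.

As $\epsilon\downarrow0$, their angle tends to some $\theta_0\in(0,\pi)$, and their span tends to a plane contained in $\{t=r=0\}$. Since $1-\cos\theta_0<2$, there is $\kappa\in(\frac12,1)$ with $\kappa(1-\cos\theta_0)<1$. By (3.6), the conditions (3.4) hold for $K'=K_\epsilon$ and the normalized vectors $a_\epsilon,b_\epsilon$ when $\epsilon$ is small. □

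**Lemma 3.6.** *Under the assumptions of Lemma 3.5, $\mathcal O(K)$ contains a critical matrix.*

**Proof.** The assumptions and the conclusion are invariant under nonsingular linear maps, so we may take $K=K'$. Let $E=\operatorname{span}\{a,b\}$. Let $R_\varphi$ rotate $E$ through the angle $\varphi$ and fix $E^\perp$, with the orientation for which $R_\theta a=b$. Then $R_0=I$ and $R_\theta$ is critical. It suffices to prove that $R_\varphi\in\mathcal W(K)$ for $0\le\varphi\le\theta$.

Fix such a $\varphi$. By (3.4), the matrix
$$S:=\operatorname{Sym}R_\varphi=\operatorname{Sym}(R_\varphi^{-1})=I-(1-\cos\varphi)P$$
is positive on $K$ and on $K^*$. It remains to check (3.1).

The matrix $\Omega=R_{\pi/2}P$ is skew-symmetric, with range $E$ and kernel $E^\perp$. We claim that $S+\omega\Omega$ is not critical for large $\omega$. Otherwise, Lemma 2.2 gives $\omega_j\to\infty$ and unit vectors $c_j$ with
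$$c_j^TSc_j\le0,\qquad(c_j,\ \omega_j^{-1}Sc_j+\Omega c_j)\in D(K).$$
A cluster point $c$ satisfies $c^TSc\le0$ and $(c,\Omega c)\in D(K)$. Since $S$ is positive on $K$ and on $E^\perp$, we have $c\notin\pm K$ and $\Omega c\ne0$. Since $\kappa<1$, the nonzero vector $\Omega c\in E$ lies outside $\pm K^*$. Thus $(c,\Omega c)\in Z(K)$, a contradiction.

By Lemma 2.3 (2), $S+\omega\Omega\in\mathcal G^\circ(K)$ for large $\omega$. By Lemma 2.1 (2), the same argument applies to $K^*$. This proves (3.1). □

Lemmas 3.1 and 3.6 cover all non-ellipsoidal cones. Applying Lemma 2.5 to $\mathcal O(K)$, we obtain the following theorem.

**Theorem 3.1.** *Let $K\subset\mathbb R^n$, $n\ge4$, be a proper cone that is not ellipsoidal. There is a nonempty open set of pairs $(M,q)$ for which the following statements hold:*

(1) *$\det M>0$, $M$ is positive on all of $K$, and $M^{-1}$ is positive on all of $K^*$.*

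(2) *There exist $M_1,M_2\in\mathcal G^\circ(K)$ with $\operatorname{Sym}M_1=\operatorname{Sym}M$ and $\operatorname{Sym}(M_2^{-1})=\operatorname{Sym}(M^{-1})$.*

(3) *$LCP(M,K,q)$ has at least three solutions.*

## 4 Sufficient and Necessary Conditions

Let $J=\operatorname{diag}(1,-1,\dots,-1)$. The theorem of Yang and Yuan [16, Thm. 4.1] states that $M\in\mathcal G(\mathcal K^n)$ if and only if the following four conditions hold:

(i) $MJ$ has exactly one nonnegative eigenvalue $\tau$, not counting multiplicity. It is positive, and its eigenspace is spanned by a vector in $int(\mathcal K^n)$.

(ii) $M^TJ$ has an eigenvector in $int(\mathcal K^n)$ for the eigenvalue $\tau$.

(iii) $x^TMx\ge0$ on $bd(\mathcal K^n)$.

(iv) $x^TM^{-1}x\ge0$ on $bd(\mathcal K^n)$.

Condition (ii) says that $MJ$ has a left eigenvector in $int(\mathcal K^n)$ for $\tau$. We first eliminate $J$ from the strict version of this theorem, using the cross-positivity argument of Schneider and Vidyasagar [15].

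**Lemma 4.1.** *If $K$ is ellipsoidal, then $M\in\mathcal G^\circ(K)$ if and only if (1.2) holds.*

**Proof.** By Lemma 2.1 (1), we may take $K=\mathcal K^n$. Put $A=MJ$.

Necessity. Applying (iii) and (iv) to nearby matrices shows that both inequalities are strict for $x\neq0$. The left and right eigenvectors of $A$ for $\tau$ have positive inner product, and the eigenspace is a line, so $\tau$ is algebraically simple. All other real eigenvalues are negative. Hence $\det A$ has the sign $(-1)^{n-1}=\det J$, and $\det M>0$.

Sufficiency. If $x,y\in K$ are nonzero and orthogonal, then $x\in bd(K)$ and $y=\mu Jx$ with $\mu>0$. Hence
$$y^TAx=\mu(Jx)^TM(Jx)>0,\qquad y^TA^{-1}x=\mu\,x^TM^{-1}x>0.$$
By compactness, for large $\alpha$ the matrices $A+\alpha I$, $A^{-1}+\alpha I$ and their transposes map $K\setminus\{0\}$ into $int(K)$. For any matrix with this property, the spectral radius is an algebraically simple eigenvalue with an eigenvector in $int(K)$ [2, Ch. 1].

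Thus the largest real eigenvalue $\tau$ of $A$ is simple, with left and right eigenvectors in $int(K)$. The same holds for $A^{-1}$. Pairing the right eigenvector of $A$ with the left eigenvector of $A^{-1}$ shows that the largest real eigenvalue of $A^{-1}$ is $1/\tau$.

Any other real eigenvalue $\lambda$ of $A$ satisfies $\lambda<\tau$ and $1/\lambda<1/\tau$, which forces $\lambda<0<\tau$. If $\tau<0$, it is therefore the only real eigenvalue. In that case $n$ is odd and $\det M=\det A<0$, a contradiction. So $\tau>0$, and (i)–(iv) hold. Since (1.2) is an open condition, $M\in\mathcal G^\circ(K)$. □

We can now state the main result.

**Theorem 4.1.** *For a proper cone $K\subset\mathbb R^n$ with $n\ge4$, the following statements are equivalent:*

(a) *$K$ is ellipsoidal.*

(b) *$\mathcal G^\circ(K)$ is the set of matrices satisfying (1.2).*

(c) *Every $M$ such that $\det M>0$, $M$ is positive on $K$, and $M^{-1}$ is positive on $K^*$ has the GUS property.*

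(d) *There exist sets $\mathcal A,\mathcal B$ of symmetric matrices such that $\mathcal G^\circ(K)\subset\mathcal R(\mathcal A,\mathcal B)\subset\overline{\mathcal G(K)}$.*

**Proof.** Lemma 4.1 shows that (a) implies (b), and (b) clearly implies (c) and (d).

Suppose that (a) fails, and take $M,M_1,M_2$ from Theorem 3.1. The pairs in that theorem form an open set, so $M\notin\overline{\mathcal G(K)}$. Hence (c) fails. If (d) held, then $\operatorname{Sym}M_1\in\mathcal A$ and $\operatorname{Sym}(M_2^{-1})\in\mathcal B$. This would give $M\in\mathcal R(\mathcal A,\mathcal B)\subset\overline{\mathcal G(K)}$, a contradiction. □

**Remark 4.1.** The sets $\mathcal A$ and $\mathcal B$ may depend on $K$ in any way. In dimension at least four, the theorem rules out a separated criterion for every polyhedral proper cone, every product of two or more proper cones, every $p$-order cone with $p\ne2$, and the positive semidefinite cones of order at least three. It also applies to every non-ellipsoidal perturbation of $\mathcal K^n$, however small and smooth.

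The first example shows the rotations of Lemma 3.6 in an explicit case.

**Example 4.1.** Let
$$M=\frac15\begin{pmatrix}1&4&-2&2\\4&1&2&-2\\2&-2&1&4\\-2&2&4&1\end{pmatrix},\qquad q=\frac15\begin{pmatrix}-1\\-1\\2\\2\end{pmatrix}.$$
This is a plane rotation with $\cos\theta=-3/5$ that fixes $e=(1,1,1,1)^T$. We have
$$x^TMx=x^TM^{-1}x=\|x\|^2-\tfrac45\big((x_1-x_2)^2+(x_3-x_4)^2\big).$$
The right side is at least $\|x\|^2/5$ both on $\mathbb R^4_+$ and on the self-dual second-order cone with axis $e$. By Lemma 4.1, $M$ has the GUS property on the latter cone. On $\mathbb R^4_+$, the vectors $(1,0,0,0)^T$, $(0,1,0,0)^T$ and $(\frac15,\frac15,0,0)^T$ all solve (1.1).

**Example 4.2.** The bound $n\ge4$ cannot be lowered. All principal minors of a $3\times3$ matrix $M$ are positive exactly when $\det M>0$ and the diagonals of $M$ and $M^{-1}$ are positive. Hence $\mathbb R^3_+$ satisfies (c) and (d), but it is not ellipsoidal.

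By Theorem 4.1, at least two separated criteria are needed to express $\mathcal G^\circ(K)$ as a union when $n\geq4$ and $K$ is not ellipsoidal. We finish by showing that this bound is attained by most cones.

Give the nonzero closed convex cones the Pompeiu–Hausdorff metric
$$\sup_{\|z\|\le1}|d(z,K_1)-d(z,K_2)|.$$
They form a compact space in which the proper cones are an open subset [6]. The proper cones therefore form a Baire space. Convergence of cones implies pointwise convergence of the metric projections $\Pi_K$ [14, Ch. 4].

**Lemma 4.2.** *Let $n\ge4$. Then $Z(K)\subset D(K)$ for all $K$ in a dense $G_\delta$ set of proper cones.*

**Proof.** For an open set $B\subset\mathbb R^{2n}$, let $\mathcal D_B$ be the set of proper cones $K$ with $D(K)\cap B\ne\emptyset$. Moreau's decomposition gives $C(K)=\{(\Pi_Kz,\ \Pi_Kz-z):z\in\mathbb R^n\}$, so $\mathcal D_B$ is open. We claim that
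$$Z(K)\cap B\ne\emptyset\quad\Longrightarrow\quad K\in\overline{\mathcal D_B}.\tag{4.1}$$

Let $(a,b)\in Z(K)\cap B$, and let $\pi$ be the orthogonal projection onto $a^\perp$. Since $a\notin\pm K$, the cone $\pi K$ is proper in $a^\perp$. The functional $b\in a^\perp$ takes both signs on it, so $\{a,b\}^\perp$ meets its relative interior. The set $\{a,b\}^\perp\setminus\{0\}$ is connected, because $n\ge4$, and is not contained in $\pi K$. It therefore contains a relative boundary point $\pi x$ of $\pi K$, with $x\in K$. Let $0\ne y\in a^\perp$ be an inner normal to $\pi K$ at this point. Then
$$(x,y)\in C(K),\qquad x\neq0,\qquad a^Ty=b^Tx=0.$$

Choose $u_1,\dots,u_l\in int(K)$ that generate a proper cone close to $K$. Let $K_\delta$ be generated by these vectors together with $x+\delta a$ and $x-\delta a$. For small $\delta>0$, the cone $K_\delta$ is proper and close to $K$. The vectors $y\pm\delta b$ are orthogonal to both of $x\pm\delta a$ and have positive inner product with every $u_i$. Hence $(x+\delta a,\ y+\delta b)$ and $(x-\delta a,\ y-\delta b)$ lie in $C(K_\delta)$. Thus $(a,b)\in D(K_\delta)$, which proves (4.1).

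The boundary of each open set $\mathcal D_B$ is closed and nowhere dense. Remove these boundaries as $B$ runs over a countable base. For every remaining cone, each basic set that meets $Z(K)$ also meets $D(K)$, by (4.1). Since $D(K)$ is closed, it contains $Z(K)$. □

**Lemma 4.3.** *If $M\in\mathcal G^\circ(K)$, then $x^TMx>0$ for some $x\in bd(K)$.*

**Proof.** Every proper cone has an exposed ray [13, Sec. 18]. Take a unit vector $x$ and $y\in K^*$ with $K\cap y^\perp=\mathbb R_+x$. Let $x_\epsilon$ solve $LCP(M,K,y-\epsilon x)$ for $\epsilon>0$. Pairing $Mx_\epsilon+y-\epsilon x\in K^*$ with $x$ gives $x^TMx_\epsilon\ge\epsilon$, so $x_\epsilon\ne0$. By Lemma 2.3 (3), $x_\epsilon\to0$ as $\epsilon\downarrow0$.

Dividing the complementarity equation by $\|x_\epsilon\|$ gives $y^Tx_\epsilon/\|x_\epsilon\|\to0$. Hence $x_\epsilon/\|x_\epsilon\|\to x$, and $x^TMx\ge0$. Applying this to $M-\delta I$ for small $\delta>0$ makes the inequality strict. □

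**Theorem 4.2.** *Let $n\ge4$. For all $K$ in a dense $G_\delta$ set of proper cones in $\mathbb R^n$,*
$$\mathcal G^\circ(K)=\mathcal T(K)\ \cup\ \{M:M^{-1}\in\mathcal T(K^*)\}.\tag{4.2}$$
*For these cones, $\mathcal G^\circ(K)$ is a union of two separated criteria.*

**Proof.** By Lemmas 2.1 and 2.4, both sets on the right have the form (1.3) and are contained in $\mathcal G^\circ(K)$, for every $K$. For the reverse inclusion, assume $Z(K)\subset D(K)$, as Lemma 4.2 allows. Let $M\in\mathcal G^\circ(K)$, and put
$$N=\{a\ne0:a^TMa=0\}.$$
If $N$ is empty, then $M$ is positive definite by Lemma 4.3, and we are done. Assume that $N\neq\emptyset$.

Let $a\in N$. Since $M$ is not critical, $(a,Ma)\notin Z(K)$. Hence $a\in\pm K$ or $Ma\in\pm K^*$. These alternatives exclude each other. Indeed, if both held, we could assume $a\in K$. Then either $(a,Ma)\in C(K)$, or $(a,Ma)=(a,0)-(0,-Ma)\in C(K)-C(K)$, and $M$ would be critical.

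The image of $N$ in projective space is connected. If $\operatorname{Sym}M$ is singular, every point of this image is joined within it to the projectivized kernel. Otherwise the image is $(\mathbb S^{i-1}\times\mathbb S^{j-1})/\{\pm1\}$, where $(i,j)$ is the signature, $i,j\ge1$ and $i+j\ge3$. The two alternatives define disjoint closed subsets of the image, so the same alternative holds throughout $N$.

Replacing $(M,K)$ by $(M^{-1},K^*)$ interchanges the alternatives, and also the two sets in (4.2). We may therefore assume that
$$N\cap\pm K=\emptyset,\qquad MN\subset\pm K^*.\tag{4.3}$$
The form of $M$ has no zero on the connected set $K\setminus\{0\}$, so $M$ is positive on $K$ by Lemma 4.3. The form of $M^{-1}$ has no zero on the connected set $\mathbb R^n\setminus\pm K^*$. By Lemma 4.3 applied to $K^*$, it is positive there. Hence it is nonnegative on the closure $\mathbb R^n\setminus\pm int(K^*)$.

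It remains to make the last inequality strict. For small $\delta>0$, the matrix $M'=(M^{-1}-\delta I)^{-1}$ lies in $\mathcal G^\circ(K)$. By (4.3), the form of $(M')^{-1}$ takes a negative value on $K^*$. So $M'$ also falls under case (4.3), since in each of the other cases its inverse would be positive on $K^*$. Therefore the form of $M^{-1}-\delta I$ is nonnegative on $\mathbb R^n\setminus\pm int(K^*)$, and $M\in\mathcal T(K)$. □

**Remark 4.2.** For a cone satisfying (4.2), the symmetric part of every $M\in\mathcal G^\circ(K)$ has at least $n-1$ positive eigenvalues. Indeed, one of the congruent matrices $\operatorname{Sym}M$ and $\operatorname{Sym}(M^{-1})$ is positive on a hyperplane. The second-order cone allows more: the matrix of Example 4.1 lies in the interior of its GUS class, and its symmetric part has two negative eigenvalues.

## 5 Conclusion

Among proper cones of dimension at least four, the strict form of the Yang–Yuan criterion holds exactly on linear images of the second-order cone. On every other such cone it fails for an open set of matrices, and no separated criterion can replace it. The dimension bound is sharp, and for a generic cone two separated criteria describe the interior of the GUS class. These results do not exclude criteria of other kinds, such as Robinson's for polyhedral cones. We do not know whether finitely many separated criteria suffice for the $p$-order cones with $p\neq2$ or for the positive semidefinite cones of order at least three.
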